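# The Price of Uniform Meta-Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform meta-stability, introduced by Wang and Arora, limits how much the loss of a meta-learner can change when one training task and one example of the test task are replaced. We ask how much accuracy this requirement costs. For convex Lipschitz losses, we determine the minimax excess transfer risk under the constraint up to universal constants, for every number of tasks $m$, sample size $n$, task dispersion and stability level. One algorithm attains the rate in every dimension without knowing the dispersion. We also determine the best rate of proximal meta-learners that fix their regularization before seeing the test task, and find that it can be polynomially worse. Finally, when the tasks share a minimizer, the smallest possible sum of stability and excess risk has order $\min\{m^{-1/2},n^{-1/2},(mn)^{-1/3}\}$, although the unconstrained risk has order $(mn)^{-1/2}$.

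## 1 Introduction

A meta-learner uses samples from $m$ training tasks to produce a learning rule, which is then run on $n$ examples from a new task. In the proximal approach, the rule minimizes the empirical loss plus a squared distance to a pre-trained model [Denevi et al., 2019, Zhou et al., 2019].

Wang and Arora [2024] study this approach through *uniform meta-stability*. An algorithm is $\bar\beta$-uniformly meta-stable if replacing one training task and one test-task example changes its loss by at most $\bar\beta$. They use the property to bound generalization. It is also useful in itself, since it limits the influence of whoever supplied any one task.

A constant algorithm is perfectly stable, so stability has to be weighed against accuracy. For a single convex Lipschitz task the two are compatible: regularized empirical risk minimization (RERM) has stability and excess risk both of the minimax order $n^{-1/2}$ [Shalev-Shwartz et al., 2010]. A meta-learner has two sources of data, and it can compensate for limited access to one by relying on the other. This leads to our question: *what is the smallest excess transfer risk of a uniformly meta-stable algorithm, and does proximal meta-learning attain it?*

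We answer both parts for convex Lipschitz losses, without assuming smoothness.

1. We give matching upper and lower bounds, with separate stability budgets for training tasks and test examples (Theorem 3.1). The two budgets interact multiplicatively. The rate contains a logarithmic factor, which we show is necessary.

2. We find the optimal rate among proximal meta-learners (Theorem 3.2). It has an additional term, however the pre-trained model and the regularization parameter are learned from the training tasks.

3. We construct an optimal algorithm (Section 4). It clips the meta-gradient of each task and selects the regularization on the test sample by a Lipschitz rule.

4. We derive a cube-root law for stability plus risk, and the least $\bar\beta$ at which the unconstrained rate remains attainable (Section 5).

Table 1 illustrates the results.

| Stability level | All algorithms | Proximal algorithms |
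|---|---|---|
| $\bar\beta\le n^{-1}$ | $1$ | $1$ |
| $n^{-1}\le\bar\beta\le n^{-2/3}$ | $(n\bar\beta)^{-2}$ | $(n\bar\beta)^{-2}$ |
| $n^{-2/3}\le\bar\beta\le(n\log n)^{-1/2}$ | $(n\bar\beta)^{-2}$ | $n^{-1}\bar\beta^{-1/2}$ |
| $(n\log n)^{-1/2}\le\bar\beta\le\sqrt{\log n/n}$ | $\sqrt{\log n}\,/(n^{3/2}\bar\beta)$ | $n^{-1}\bar\beta^{-1/2}$ |
| $\sqrt{\log n/n}\le\bar\beta\le1$ | $n^{-1}$ | $n^{-1}\bar\beta^{-1/2}$ |

Table 1: Order of the minimax excess transfer risk under $\bar\beta$-uniform meta-stability, for large $m=n$ and tasks with a common minimizer.

### 1.1 Related Work

**Stability and Accuracy.** The generalization theory of uniformly stable algorithms goes back to Bousquet and Elisseeff [2002], and logarithm-free bounds are now available [Nguyen-Cung and Nguyen, 2026]. Maurer [2005] brought stability to meta-learning. Chen et al. [2018] study its trade-off with optimization speed. The work closest to ours in aim is that of Chakraborty et al. [2026], who treat stability as a constraint in minimax estimation from one sample. We adopt their formulation, and our lower bounds use the coupling argument behind their Theorem 1. Their setting has one budget and no adaptation stage, so the interaction studied here does not arise.

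**Rates for Convex Meta-Learning.** Let $\sigma$ denote the dispersion of the task minimizers. Denevi et al. [2019] obtain excess transfer risk $\tilde{\mathcal O}(\sigma/\sqrt n+1/\sqrt m)$. Khodak et al. [2019] adapt to unknown dispersion by learning the initialization and the step size together, an idea we borrow. Cesa-Bianchi et al. [2022] prove matching multitask regret bounds that correspond to the rate $\sigma/\sqrt n+1/\sqrt{mn}$. This is the unconstrained endpoint of our result, and we do not claim it as new. None of these works imposes a stability constraint.

**Bounded Influence and Adaptive Regularization.** Duan and Wang [2023] limit the influence of outlying tasks with an unsquared distance penalty. Their guarantees use local strong convexity and depend on the dimension. Tian et al. [2026] study the limits of such methods under contamination. Lawrence et al. [2026] use norm-regularized ERM to estimate an unknown distance to the optimum, and Carmon and Hinder [2024] show that adapting to this distance costs a square-root logarithm in expectation. Our selection rule is in the style of Goldenshluger and Lepski [2011]. Here the selected model must also be uniformly stable, in both the sample and the pre-trained model.

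## 2 Problem Setup and Preliminaries

**Notation.** Norms are Euclidean, $[k]=\{1,\dots,k\}$, and $v_+=\max\{v,0\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

A *problem* consists of an example space $\mathcal Z$, a closed convex set $\mathcal W\subset\mathbb R^d$ containing $0$ and contained in the ball of radius $D$, and a bounded loss $\ell(w,z)$ that is convex and $G$-Lipschitz in $w\in\mathcal W$. We rescale so that $G=D=1$. Thus risks and stability parameters are measured in units of $GD$, and distances in units of $D$.

A task is a distribution $\mathcal D$ on $\mathcal Z$. We write $L(w,\mathcal D)$ for the expected loss, $L^*(\mathcal D)$ for its minimum over $\mathcal W$, and $L(w,\mathcal S)$ for the average loss on a sample $\mathcal S$.

Tasks $\mathcal D,\mathcal D_1,\dots,\mathcal D_m$ are drawn independently from an environment $\mu$. The meta-sample is $\mathbf S=(\mathcal S_1,\dots,\mathcal S_m)$ with $\mathcal S_j\sim\mathcal D_j^n$, and the test sample is $\mathcal S\sim\mathcal D^n$. An algorithm outputs $\mathcal A(\mathbf S)(\mathcal S)\in\mathcal W$, and its excess transfer risk is
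$$\mathcal E(\mathcal A,\mu)=\mathbb E\big[L(\mathcal A(\mathbf S)(\mathcal S),\mathcal D)-L^*(\mathcal D)\big].$$
For $\sigma\in[0,1]$, let $\mathcal M_\sigma$ be the set of environments for which some $w_*\in\mathcal W$ and some choice of task minimizers $u_{\mathcal D}$ satisfy $\mathbb E\|u_{\mathcal D}-w_*\|^2\le\sigma^2$. Tasks in $\mathcal M_0$ share a minimizer, but their distributions may differ.

**Proximal Meta-Learning.** We index RERM by the inverse $t=1/\lambda$ of its regularization parameter, and call $t$ the *step*. Let
$$M_t(w,\mathcal S)=\min_{u\in\mathcal W}\Big\{L(u,\mathcal S)+\frac{\|u-w\|^2}{2t}\Big\},$$
and let $u_t(w,\mathcal S)$ be the minimizer. An algorithm is *proximal* if $\mathcal A(\mathbf S)(\mathcal S)=u_t(w,\mathcal S)$, where $w\in\mathcal W$ and $t>0$ are arbitrary, possibly random, functions of $\mathbf S$. This class includes the RERM-based algorithm of Wang and Arora [2024].

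**Stability of Meta-Learning Algorithms.** Let $\mathbf S^{(j)}$ be any meta-sample that agrees with $\mathbf S$ outside task $j$. Let $\mathcal S^{(i)}$ be any sample that agrees with $\mathcal S$ outside position $i$.

**Definition** (Wang and Arora [2024]). An algorithm is $\bar\beta$-*uniformly meta-stable* if, for all such pairs and all $z$,
$$\big|\ell(\mathcal A(\mathbf S)(\mathcal S),z)-\ell(\mathcal A(\mathbf S^{(j)})(\mathcal S^{(i)}),z)\big|\le\bar\beta .$$

We separate the two replacements. An algorithm is $(\beta_1,\beta_2)$-*stable* if the difference above is at most $\beta_1$ when only $\mathbf S$ changes, and at most $\beta_2$ when only $\mathcal S$ changes. Uniform meta-stability at level $\bar\beta$ implies $(\bar\beta,\bar\beta)$-stability and follows from $(\bar\beta/2,\bar\beta/2)$-stability.

For randomized algorithms, the losses are first averaged over the internal randomness. Our upper bounds use deterministic algorithms. A budget of $2$ is vacuous, so we take $\beta_1,\beta_2\in(0,2]$.

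## 3 The Price of Uniform Meta-Stability

**Definition** (Stable Minimax Risk). Let
$$\mathfrak R(\sigma,\beta_1,\beta_2)=\sup_{\text{problems}}\ \inf_{\mathcal A\ (\beta_1,\beta_2)\text{-stable}}\ \sup_{\mu\in\mathcal M_\sigma}\mathcal E(\mathcal A,\mu).$$
Define $\mathfrak R_{\rm prox}$ in the same way, with the infimum restricted to proximal algorithms.

The rates depend on four quantities:
$$s=\sigma+\frac1{\sqrt m},\qquad p=\min\Big\{1,\frac1{m\beta_1}\Big\},\qquad q=\frac1{n\beta_2},\qquad \Lambda=\log\frac ep .$$

**Theorem 3.1.** For all $m,n\ge1$, $\sigma\in[0,1]$ and $\beta_1,\beta_2\in(0,2]$,
$$\mathfrak R(\sigma,\beta_1,\beta_2)\ \asymp\ \underbrace{s\min\Big\{1,\ \frac1{\sqrt n}+sq\Big\}}_{R_1}\ +\ \underbrace{p\min\Big\{1,\ q+\sqrt{\frac\Lambda n}\Big\}}_{R_2}.$$
The upper bound is attained by an algorithm that does not depend on $\sigma$. The lower bound holds for affine losses in dimension at most $10m$.

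The term $R_1$ is the cost of stable adaptation over a distance $s$. This distance combines the dispersion of the tasks with the part of $w_*$ that $m$ tasks cannot reveal.

The term $R_2$ comes from rare tasks. A task of probability $p/4$ occurs too seldom for a stable meta-learner to move far on its behalf, so the test sample has to supply the movement. This requires a signal of order $q$, because each test example has limited influence. It also requires a signal of order $\sqrt{\Lambda/n}$, because false alarms on the other tasks must have probability about $p$ or less. The product $pq$, which equals $1/(mn\beta_1\beta_2)$ when $m\beta_1\ge1$, shows how one budget substitutes for the other.

**Theorem 3.2.** For the same range of parameters,
$$\mathfrak R_{\rm prox}(\sigma,\beta_1,\beta_2)\ \asymp\ R_1+R_2+R_3,\qquad R_3=\min\Big\{p,\sqrt{\frac pn}\Big\}.$$

A proximal algorithm uses the same step on rare and common tasks. A large step adds noise to all of them, while a small step neglects the rare ones. The resulting loss can be large. For $\sigma=0$, $m=n^3$, $\beta_1=n^{-2}$ and $\beta_2=n^{-1/2}$, the optimal risk has order $n^{-3/2}\sqrt{\log n}$, whereas the best proximal risk has order $n^{-1}$.

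Appendix A proves both lower bounds. The next section gives the upper bounds.

## 4 Attaining the Optimal Transfer Risk

### 4.1 Clipped Proximal Meta-Learning

We learn a model $w$ and a base step $a$. Each task may use a larger step at a linear price. For a threshold $\tau\in(0,1]$, define
$$H(w,a,\mathcal S)=\min_{t\ge a}\Big\{M_t(w,\mathcal S)+\frac{\tau^2}2(t-a)\Big\}.$$
Equivalently, the squared distance in $M_a$ is replaced by a Huber penalty of slope $\tau$. The meta-gradient of each task with respect to $w$ then has norm at most $\tau$.

> **Algorithm 1** Clipped Prox Meta-Learning
>
> **Input:** meta-sample $\mathbf S$, threshold $\tau$, step range $0<a_0\le a_1$, ridge parameter $\alpha$.
>
> 1. Let $(\hat w,\hat a)$ minimize, over $\mathcal W\times[a_0,a_1]$,
> $$\frac1m\sum_{j=1}^mH(w,a,\mathcal S_j)+\frac{5a}n+\frac\alpha2\big(\|w\|^2+\tau^2(a-a_0)^2\big).$$
> 2. **Return** the rule $\mathcal S\mapsto\hat u(\hat w,\hat a,\mathcal S)$ given by Algorithm 2.

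> **Algorithm 2** Task-specific Algorithm $\hat u(w,a,\mathcal S)$
>
> 1. Compute $\rho=\max_{t\in\{a_0,2a_0,4a_0,\dots\}}\big(\|u_t(w,\mathcal S)-w\|-\tau t\big)_+$.
> 2. **Return** $u_{\hat t}(w,\mathcal S)$, where $\hat t=a+\rho/\tau$.

Algorithm 1 solves a strongly convex program. In Algorithm 2, only grid points below $2/\tau$ contribute, and none contributes if $\tau=1$.

One might instead return the Huber-penalized minimizer itself, but it can be arbitrarily sensitive to $w$. On the unit disc, take the loss $-c\tau u_1+2\tau|u_2|$ with $0<c<1$ and $\tau\le1/3$, and let $w=(0,h)$. Whenever $\tau a<h/\sqrt{1-c^2}<1$, the minimizer is $(ch/\sqrt{1-c^2},0)$. Its slope in $h$ diverges as $c\to1$.

### 4.2 Stability

Define
$$r_t=\|u_t(w,\mathcal S)-w\|,\qquad g_t=r_t/t,\qquad T(w,\mathcal S)=\sup\{t>0:g_t>\tau\},$$
with $\sup\emptyset=0$. Appendix B shows that $T\le2/\tau$, and that $T=0$ when $\tau=1$.

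**Lemma 4.1.** For all $w,w'\in\mathcal W$ and $a,a'\ge a_0$,
$$\|\hat u(w,a,\mathcal S)-\hat u(w',a',\mathcal S)\|\le4\|w-w'\|+3\tau|a-a'|,$$
$$\|\hat u(w,a,\mathcal S)-\hat u(w,a,\mathcal S^{(i)})\|\le\frac{2a+8\max\{T(w,\mathcal S),T(w,\mathcal S^{(i)})\}}n.$$

**Lemma 4.2.** Replacing one training task moves the final model of Algorithm 1 by at most $12\tau/(m\alpha)$.

Clipping therefore gains a factor $\tau$ over the usual sensitivity $1/(m\alpha)$ of ridge regularization. We want $\tau$ to be as small as sampling noise and the budget $\beta_2$ allow.

### 4.3 Excess Transfer Risk

From now on we assume
$$\min\Big\{1,23\sqrt{\frac\Lambda n}\Big\}\le\tau\le1,\qquad \alpha=12p\tau+\min\Big\{\frac{20}{ma_0},\frac1{\sqrt m}\Big\}+\frac1{\sqrt{mn}}.\tag{1}$$
The main step is to show that the training objective controls both the population risk of Algorithm 2 and the size of its own gradient.

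**Lemma 4.3.** Fix a task $\mathcal D$, a model $w\in\mathcal W$ and a step $a\ge a_0$. For $\mathcal S\sim\mathcal D^n$, set
$$\Delta=\mathbb E H(w,a,\mathcal S)-L^*(\mathcal D)+\frac{5a}n+2p\tau .$$
Then
$$\mathbb EL(\hat u(w,a,\mathcal S),\mathcal D)-L^*(\mathcal D)\le21\Delta,\qquad \mathbb E\min\{g_a,\tau\}^2\le\frac{8\Delta}a .$$

The proof writes $H$ as an integral along the regularization path. Because $g_t$ is monotone, concentration at one deterministic step controls the whole path. This avoids a union bound over steps, which would add a logarithmic factor.

**Theorem 4.4.** Under (1), for every $\mu\in\mathcal M_\sigma$ and every $a\in[a_0,a_1]$, Algorithm 1 satisfies
$$\mathcal E(\mathcal A,\mu)\lesssim\min\Big\{\sigma,\frac{\sigma^2}a\Big\}+\frac an+\alpha\big(1+\tau^2(a-a_0)^2\big).$$

When $m\beta_1\ge1$, the upper bound of Theorem 3.1 follows by choosing
$$\tau=\min\Big\{1,\ 32q+23\sqrt{\frac\Lambda n}\Big\},\qquad a_1=\frac1{4q},\qquad a_0=\min\Big\{a_1,\sqrt{\frac nm}\Big\}.\tag{2}$$
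Algorithm 2 then solves $\mathcal O(\log(em))$ RERM problems. When $m\beta_1<1$, ignoring the meta-sample is optimal up to constants. For Theorem 3.2 we choose parameters that make clipping inactive, so Algorithm 1 becomes the objective of Zhou et al. [2019] with a ridge penalty on $w$.

These results differ from a bound stated by Wang and Arora [2024, Section 4.3]. In the limit of many iterations, that bound gives risk of order $\frac1{\lambda m}+\frac1{\lambda n}+\lambda\sigma^2$ with $\bar\beta$ of order $\frac1{\lambda m}+\frac1{\lambda n}$, where $\sigma$ is an empirical dispersion. For identical noiseless tasks, both quantities would vanish as $\lambda\to\infty$, which is impossible.

The discrepancy comes from the optimization error in their Theorem 4.7. Their outer step sizes sum to $1/\lambda$, so the iterate stays within $G/\lambda$ of the origin however long the algorithm runs. The minimizer of their objective can lie at distance $D$, as it does for $\ell(u)=1-u$ on $[-1,1]$. We use their definition of stability, but none of their theorems.

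## 5 Implications of the Trade-off

Write $\mathfrak R(\sigma,\bar\beta)$ and $\mathfrak R_{\rm prox}(\sigma,\bar\beta)$ for the minimax risks under $\bar\beta$-uniform meta-stability. Halving both budgets increases each of $R_1,R_2,R_3$ by at most a factor of four. Theorems 3.1 and 3.2 therefore apply with $\beta_1=\beta_2=\bar\beta$.

### 5.1 A Cube-Root Law

A standard stability analysis bounds excess risk by $\bar\beta$ plus a nonnegative training-error term. In the worst case, such a bound is at least $\max\{\bar\beta,\mathfrak R(\sigma,\bar\beta)\}$.

**Corollary 5.1.** For all $m,n\ge1$ and $\sigma\in[0,1]$,
$$\inf_{\bar\beta\in(0,2]}\big\{\bar\beta+\mathfrak R(\sigma,\bar\beta)\big\}\ \asymp\ \frac\sigma{\sqrt n}+\min\Big\{\frac1{\sqrt m},\frac1{\sqrt n},\frac1{(mn)^{1/3}}\Big\}.$$
The same holds for $\mathfrak R_{\rm prox}$.

The cube root is the smallest of the three terms when $\sqrt n\le m\le n^2$. For $m=n$ and $\sigma=0$, no algorithm admits an analysis of this form with a rate better than $n^{-2/3}$, although the minimax risk has order $n^{-1}$.

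### 5.2 Stability at No Statistical Cost

**Corollary 5.2.** Let
$$\beta^\star=\min\Big\{\sqrt{\frac nm},\ \frac1{(mn)^{1/4}}+\sqrt{\frac{\log(em)}m}\Big\}.$$
Then $\mathfrak R(0,\beta^\star)\lesssim(mn)^{-1/2}$. Conversely, for each $K>0$ there are $c_K,m_K>0$ such that, for $m\ge m_K$, the inequality $\mathfrak R(0,\bar\beta)\le K(mn)^{-1/2}$ implies $\bar\beta\ge c_K\beta^\star$. Both statements hold for $\mathfrak R_{\rm prox}$ with $\beta^\star$ replaced by $\min\{1,\sqrt{n/m}\}$.

In particular, when $m\le n$, a minimax-optimal proximal algorithm cannot have vanishing uniform meta-stability. At $m=n$, Algorithm 1 is minimax optimal with $\bar\beta\asymp\sqrt{\log n/n}$.

## 6 Conclusion

We determined the accuracy cost of uniform meta-stability for convex Lipschitz losses. Attaining the optimal trade-off with RERM requires the regularization to respond to the test sample. Our bounds concern expected risk and exact minimizers, and they are worst-case over the dimension. The trade-off in fixed dimension, the number of gradient evaluations needed to attain it, and the weakly convex case remain open.

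# Supplementary Material

## A Missing Proofs of Section 3

This appendix proves the lower bounds. The upper bounds are completed at the end of Appendix B.

All constructions use $\mathcal Z=[k]\times\{\pm1\}$, a domain $\mathcal W\subset\mathbb R^k$, and the loss
$$\ell(u,(x,y))=1-yu_x.$$
The task $\mathcal D_{x,\epsilon}$ has fixed input $x$ and labels of mean $\epsilon$, so its risk is $1-\epsilon u_x$. Let $\mathbb P_\epsilon$ be the law of its label vector $\mathbf y\in\{\pm1\}^n$, and let $\mathcal S_{x,\mathbf y}$ be the corresponding sample.

For this loss, stability bounds the change in each coordinate of the mean output. The risk also depends only on the mean output. We therefore average over internal randomness throughout.

**Lemma A.1.** Let $h:\{\pm1\}^n\to\mathbb R$ and $\epsilon\in[0,1]$.

1. If changing one label changes $h$ by at most $\beta_2$, then $|\mathbb E_\epsilon h-\mathbb E_{-\epsilon}h|\le\epsilon/q$.
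2. If $|h|\le\delta$ and $\epsilon=1/(3\sqrt n)$, then $|\mathbb E_\epsilon h-\mathbb E_{-\epsilon}h|\le\delta$.
3. If $0\le h\le1$ and $\epsilon\le1/2$, then $\mathbb E_{-\epsilon}h\ge e^{-6n\epsilon^2}(\mathbb E_\epsilon h)^2$.

*Proof.* For part 1, couple the two laws so that each label differs with probability $\epsilon$. The difference is then at most $n\epsilon\beta_2$.

For $\epsilon\le1/2$, the likelihood ratio $Q=d\mathbb P_\epsilon/d\mathbb P_{-\epsilon}$ satisfies
$$\mathbb E_{-\epsilon}Q^2=\Big(\frac{1+3\epsilon^2}{1-\epsilon^2}\Big)^n\le e^{6n\epsilon^2}.$$
Cauchy–Schwarz applied to $\mathbb E_{-\epsilon}[(Q-1)h]$ gives part 2, since $e^{2/3}-1<1$. Applied to $\mathbb E_{-\epsilon}[Qh]$ it gives part 3, since $h^2\le h$. This last step is the constrained-risk argument of Brown and Low [1996]. ∎

**Lemma A.2.** $\mathfrak R\gtrsim R_1$.

*Proof.* Let $\delta=\max\{\sigma,(2m)^{-1/2}\}$, so that $\delta\ge s/3$. We use one of two constructions.

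- If $\delta=\sigma$, take $k=1$, $\mathcal W=[-\delta,\delta]$, and $\mu$ uniform on $\mathcal D_{1,\epsilon}$ and $\mathcal D_{1,-\epsilon}$. Then $\mu\in\mathcal M_\sigma$, with $w_*=0$.
- Otherwise take $k=2m$ and $\mathcal W=[-\delta,\delta]^k$. Draw $\xi\in\{\pm1\}^k$ uniformly, and let $\mu_\xi$ be uniform on the tasks $\mathcal D_{x,\xi_x\epsilon}$, $x\in[k]$. These share the minimizer $\delta\xi$. We bound the risk averaged over $\xi$.

In the first construction, the sign of the test task is uniform given $\mathbf S$. In the second, it is uniform given $\mathbf S$ and the test input $x$, provided that $x$ does not appear in $\mathbf S$. That event has probability at least $1/2$.

Condition on such $\mathbf S$ and $x$, and put $h(\mathbf y)=[\mathcal A(\mathbf S)(\mathcal S_{x,\mathbf y})]_x$. The conditional excess risk is
$$\epsilon\Big(\delta-\tfrac12(\mathbb E_\epsilon h-\mathbb E_{-\epsilon}h)\Big).$$
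By Lemma A.1, this is at least $\epsilon\delta/2$ both for $\epsilon=\min\{1,\delta q\}$ and for $\epsilon=1/(3\sqrt n)$. The larger choice gives overall risk at least $\epsilon\delta/4\gtrsim R_1$. ∎

For the remaining bounds, let $k=\lceil4/p\rceil$ and $\mathcal W=\{u\in\mathbb R^k:u\ge0,\ \sum_xu_x\le1\}$. Note that $4m\beta_1\le k\le5/p\le10m$.

Fix a $(\beta_1,\beta_2)$-stable algorithm, and let $\bar{\mathcal E}$ be its worst risk over $\mathcal M_0\subseteq\mathcal M_\sigma$. Let $\mu_0$ be uniform on the tasks $\mathcal D_{x,-\epsilon}$, and define
$$h_x(\mathbf y)=\mathbb E_{\mathbf S\sim\mu_0}[\mathcal A(\mathbf S)(\mathcal S_{x,\mathbf y})]_x,\qquad h=\frac1k\sum_{x=1}^kh_x .$$
Then $0\le h\le1$, and changing one label changes $h$ by at most $\beta_2$.

**Lemma A.3.** For all $\epsilon,\epsilon'\in(0,1]$,
$$\bar{\mathcal E}\ge\epsilon\,\mathbb E_{-\epsilon}h\qquad\text{and}\qquad\bar{\mathcal E}\ge\frac{\epsilon'}k\Big(\frac34-\mathbb E_{\epsilon'}h\Big).$$

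*Proof.* The tasks of $\mu_0$ share the minimizer $0$, and the first expression equals $\mathcal E(\mathcal A,\mu_0)$.

Obtain $\mu_x$ from $\mu_0$ by replacing $\mathcal D_{x,-\epsilon}$ with $\mathcal D_{x,\epsilon'}$. The tasks of $\mu_x$ share the basis vector $e_x$ as a minimizer. Couple meta-samples from $\mu_0$ and $\mu_x$ so that they differ only on tasks with input $x$. The expected number of these tasks is $m/k$, so each coordinate of the expected output changes by at most $m\beta_1/k\le1/4$.

Counting only test tasks with input $x$ gives
$$\mathcal E(\mathcal A,\mu_x)\ge\frac{\epsilon'}k\Big(1-\mathbb E_{\epsilon'}h_x-\frac14\Big).$$
Averaging over $x$ proves the second inequality. ∎

*Proof of the lower bound in Theorem 3.1.* Take $\epsilon'=\epsilon$, where
$$\epsilon=\min\{1,q/4\}\qquad\text{or}\qquad\epsilon=\min\big\{1/2,\sqrt{\log k/(6n)}\big\}.$$
If $\mathbb E_\epsilon h\le1/2$, Lemma A.3 gives $\bar{\mathcal E}\ge\epsilon/(4k)$. Otherwise, Lemma A.1 gives $\mathbb E_{-\epsilon}h\ge1/4$ for the first choice and $\mathbb E_{-\epsilon}h\ge1/(4k)$ for the second. Lemma A.3 again gives $\bar{\mathcal E}\ge\epsilon/(4k)$.

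Since $1/k\ge p/5$ and $\log k\ge\Lambda$, the larger choice yields $\bar{\mathcal E}\gtrsim R_2$. Together with Lemma A.2, this gives $\mathfrak R\gtrsim R_1+R_2$. ∎

*Proof of the lower bound in Theorem 3.2.* Since $\mathfrak R_{\rm prox}\ge\mathfrak R$, it remains to show that $\bar{\mathcal E}\gtrsim R_3$ for proximal algorithms.

Let $\bar y$ be the mean label and $\Pi$ the projection onto $\mathcal W$. Then $u_t(w,\mathcal S_{x,\mathbf y})=\Pi(w+t\bar ye_x)$. The function $\psi(v)=[\Pi(w+ve_x)]_x$ is nondecreasing, because projections are monotone operators. We claim that for $v\ge0$,
$$\min\{1,w_x+v/2\}\le\psi(v)\le\min\{1,w_x+v\}.$$

The projection subtracts a threshold $\nu\ge0$ from each coordinate and takes positive parts. This gives the upper bound, and it gives the lower bound when $\nu=0$. If $\nu>0$, the projected coordinates sum to one, so their total decrease is at most $v$. Either coordinate $x$ equals one, or some other coordinate remains positive and has decreased by exactly $\nu$. In the latter case, coordinate $x$ has decreased by no more than that coordinate, hence by at most $v/2$. This proves the claim.

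It follows that $\psi(Kv)\le2K\psi(v)$ for $K\ge1$ and $v\ge0$. The pair $(w,t)$ does not depend on $\mathbf y$, so this property survives averaging. Thus $h(\mathbf y)=\varphi(\bar y)$ for a nonnegative, nondecreasing function $\varphi$ satisfying
$$\varphi(Kv)\le2K\varphi(v)\qquad(K\ge1,\ v\ge0).\tag{3}$$

Take $\epsilon=1/(2\sqrt n)$ and $\epsilon'=\min\{1,(np)^{-1/2}\}\ge2\epsilon$. Under $\mathbb P_0$, the variable $n\bar y^2$ has mean one and second moment at most three. The Paley–Zygmund inequality and symmetry give $\mathbb P_0(\bar y\ge\epsilon)\ge3/32$. By Cauchy–Schwarz,
$$\mathbb P_{-\epsilon}(\bar y\ge\epsilon)\ge(1-\epsilon^2)^n(3/32)^2\ge1/160 .$$
The first inequality of Lemma A.3 therefore gives $\varphi(\epsilon)\le160\,\bar{\mathcal E}/\epsilon$.

By (3) and monotonicity, $\varphi(\bar y)\le2(1+|\bar y|/\epsilon)\varphi(\epsilon)$. Also $\mathbb E_{\epsilon'}|\bar y|\le\epsilon'+2\epsilon$. Hence
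$$\mathbb E_{\epsilon'}h\le2\Big(3+\frac{\epsilon'}\epsilon\Big)\varphi(\epsilon)\le\frac{5\epsilon'}\epsilon\varphi(\epsilon)\le3200\,n\epsilon'\bar{\mathcal E}.$$
If $\mathbb E_{\epsilon'}h>1/2$, this gives $\bar{\mathcal E}\ge\sqrt{p/n}/6400$. Otherwise, the second inequality of Lemma A.3 gives $\bar{\mathcal E}\ge p\epsilon'/20=R_3/20$. ∎

## B Missing Proofs of Section 4

We use two standard facts. First, suppose that $f$ and $f'$ are $c$-strongly convex on a convex set, with minimizers $x$ and $x'$. Adding their quadratic growth inequalities gives
$$c\|x-x'\|^2\le(f'-f)(x)-(f'-f)(x').\tag{4}$$
Second, let $\mathcal S^{(i)}$ be obtained by redrawing the $i$-th example independently. Exchanging the old and new examples shows that any rule $u$ satisfies
$$\mathbb E\big[L(u(\mathcal S),\mathcal D)-L(u(\mathcal S),\mathcal S)\big]\le\frac1n\sum_{i=1}^n\mathbb E\|u(\mathcal S)-u(\mathcal S^{(i)})\|\tag{5}$$
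[Bousquet and Elisseeff, 2002]. The next lemma collects standard properties of the regularization path.

**Lemma B.1.** For $w\in\mathcal W$, the following hold.

1. Both $u_t$ and $r_t$ are 1-Lipschitz in $w$. Each changes by at most $2t/n$ when one example is replaced.
2. For $t\le t'$, we have $\|u_t-u_{t'}\|\le(t'-t)g_{t'}$.
3. The function $r_t$ is nondecreasing. The function $g_t$ is continuous and nonincreasing, and $g_t\le\min\{1,2/t\}$.
4. $M_t(w,\mathcal S)$ is jointly convex and differentiable in $(w,t)$, with $\nabla_wM_t=(w-u_t)/t$ and $\partial_tM_t=-g_t^2/2$.
5. For fixed $w,t$ and $\mathcal S\sim\mathcal D^n$, we have $\mathbb EM_t\ge\mathbb EL(u_t,\mathcal D)-2t/n\ge L^*(\mathcal D)-2t/n$.

*Proof.* (1) A proximal map is firmly nonexpansive, so both it and its difference from the identity are nonexpansive [Bauschke and Combettes, 2011]. The sample bound follows from (4) with $c=1/t$.

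(2) Extend $L(\cdot,\mathcal S)$ by $+\infty$ outside $\mathcal W$. The vector $(w-u_{t'})/t'$ is a subgradient at $u_{t'}$. Hence $u_{t'}=u_t(w'',\mathcal S)$ for $w''=u_{t'}+(t/t')(w-u_{t'})$. Since $\|w-w''\|=(t'-t)g_{t'}$, part 1 applies.

(3) Part 2 gives $r_t\ge r_{t'}-(t'-t)g_{t'}=tg_{t'}$, so $g_t\ge g_{t'}$. Adding the optimality inequalities at $t$ and $t'$ gives $(1/t-1/t')(r_{t'}^2-r_t^2)\ge0$. Strong convexity gives $r_t^2/t\le L(w,\mathcal S)-L(u_t,\mathcal S)\le r_t$, so $g_t\le1$. Also $r_t\le2$. Continuity follows from part 2.

(4) The function $\|u-w\|^2/t$ is jointly convex in $(u,w,t)$, and partial minimization preserves convexity. The minimizer is unique and $\mathcal W$ is compact, so Danskin's theorem gives the derivatives.

(5) Use $M_t\ge L(u_t,\mathcal S)$, part 1 and (5). ∎

In particular, $g_t>\tau$ exactly when $t<T$. If $T>0$, then $r_T=\tau T$, so $T\le2/\tau$. If $\tau=1$, then $T=0$.

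We write the meta-parameter as $\theta=(w,\tau(a-a_0))$.

**Lemma B.2.** Let $b=\max\{a,T\}$ and $\gamma=\min\{g_a,\tau\}=g_b$. Then
$$H=M_b+\frac{\tau^2}2(b-a)=M_a-\frac12\int_a^\infty(g_t^2-\tau^2)_+\,dt.\tag{6}$$
As a function of $\theta$, $H$ is convex and has the subgradient $\big((w-u_b)/b,\ -\gamma^2/(2\tau)\big)$. In particular, it is $\sqrt5\,\tau/2$-Lipschitz.

*Proof.* The expression minimized in the definition of $H$ has derivative $(\tau^2-g_t^2)/2$ in $t$. This gives (6).

For any $w'$ and $t'\ge a'$, Lemma B.1(4) and $\tau\ge\gamma$ give
$$M_{t'}(w')+\frac{\tau^2}2(t'-a')\ge M_b(w)+\Big\langle\frac{w-u_b}b,w'-w\Big\rangle+\frac{\gamma^2}2(b-a)-\frac{\gamma^2}2(a'-a).$$
We have $\gamma^2(b-a)=\tau^2(b-a)$. Minimizing over $t'$ therefore gives the subgradient inequality at every point, which implies convexity. The squared norm of the subgradient is $\gamma^2+\gamma^4/(4\tau^2)\le5\gamma^2/4\le5\tau^2/4$. ∎

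*Proof of Lemma 4.1.* We first show that
$$g_{\hat t}\le3\tau,\qquad\hat t\le a+T.\tag{7}$$
Choose a grid point $t$ with $t\le\hat t<2t$. Then $r_t\le\tau t+\rho\le\tau t+\tau\hat t\le3\tau t$, so $g_{\hat t}\le g_t\le3\tau$. Only grid points $t<T$ contribute to $\rho$, and for these $r_t\le r_T=\tau T$. Hence $\rho\le\tau T$, which completes (7).

Now consider two inputs $(w,a,\mathcal S)$ and $(w',a',\mathcal S')$, labelled so that $\hat t\le\hat t'$. Apply Lemma B.1(2) to the second input and use (7):
$$\|\hat u-\hat u'\|\le\|u_{\hat t}(w,\mathcal S)-u_{\hat t}(w',\mathcal S')\|+3\tau|a-a'|+3|\rho-\rho'|.$$
If $\mathcal S=\mathcal S'$, both the first term and $|\rho-\rho'|$ are at most $\|w-w'\|$. This proves the first claim.

If only one example changes, put $\bar T=\max\{T,T'\}$. The first term is at most $2(a+\bar T)/n$. Grid points $t\ge\bar T$ contribute to neither maximum, so $|\rho-\rho'|\le2\bar T/n$. This proves the second claim. ∎

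*Proof of Lemma 4.2.* The objective of Algorithm 1 is $\alpha$-strongly convex in $\theta$. By Lemma B.2, replacing one task changes it by a $\sqrt5\,\tau/m$-Lipschitz function. By (4), its minimizer moves by at most $\sqrt5\,\tau/(m\alpha)$. Lemma 4.1 and Cauchy–Schwarz show that $\hat u$ is 5-Lipschitz in $\theta$, and $5\sqrt5<12$. ∎

*Proof of Lemma 4.3.* Write $L^*=L^*(\mathcal D)$. If $\tau=1$, set $t_1=2a$. Otherwise, let $t_1$ be the smallest $t\ge2a$ with $\mathbb Eg_t\le\tau/2$. This step is deterministic, and it exists by Lemma B.1(3). Define
$$\Psi=\int_a^{t_1}\min\{g_t,\tau\}^2\,dt,\qquad\Xi=\frac12\int_{t_1}^\infty(g_t^2-\tau^2)_+\,dt .$$
Combining (6) with $M_a=M_{t_1}+\frac12\int_a^{t_1}g_t^2\,dt$ gives
$$H=M_{t_1}+\tfrac12\Psi-\Xi.\tag{8}$$

*Step 1: concentration at $t_1$.* We claim that
$$\mathbb P(T>t_1)\le p,\qquad\mathbb E\,\Xi\le p\tau,\qquad\frac{2t_1}n\le\frac{4a}n+\frac14\mathbb E\Psi.\tag{9}$$
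All three are immediate if $\tau=1$. Otherwise, (1) gives $n\tau^2\ge512\Lambda$. The variable $X=g_{t_1}$ has bounded differences $2/n$. By McDiarmid's inequality, each of its one-sided deviations of size $v$ has probability at most $e^{-nv^2/2}$. Since $\mathbb EX\le\tau/2$,
$$\mathbb P(X>v)\le e^{-nv^2/8}\qquad(v\ge\tau).$$
The event $T>t_1$ is the event $X>\tau$, so the first claim follows.

The integrand of $\Xi$ is at most $(X^2-\tau^2)_+$ and vanishes beyond $2/\tau$. Hence
$$\mathbb E\,\Xi\le\frac1\tau\int_\tau^\infty2ve^{-nv^2/8}\,dv=\frac8{n\tau}e^{-n\tau^2/8}\le p\tau .$$

The third claim is trivial if $t_1=2a$. If $t_1>2a$, then $\mathbb EX=\tau/2$, so $X\ge\tau/4$ with probability at least $1-e^{-n\tau^2/32}\ge1/2$. Since $g_t\ge X$ on $[a,t_1]$,
$$\mathbb E\Psi\ge\frac{t_1}2\cdot\frac{\tau^2}{32}\ge\frac{8t_1}n .$$

*Step 2: a lower bound on $\Delta$.* Take expectations in (8), and use Lemma B.1(5) and (9). This gives $\mathbb EH\ge L^*-4a/n+\mathbb E\Psi/4-p\tau$, and so
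$$\Delta\ge\frac14\mathbb E\Psi+\frac an+p\tau.\tag{10}$$

*Step 3: the gradient bound.* Since $r_t$ is nondecreasing, $\min\{g_t,\tau\}\ge\gamma a/t$ for $t\ge a$. Integrating over $[a,2a]$ gives $\Psi\ge a\gamma^2/2$. By (10), $\mathbb E\gamma^2\le8\Delta/a$.

*Step 4: the risk bound.* Put $V=\tau^2\,\mathbb E(T-a)_+$. The integrand of $\Psi$ equals $\tau^2$ for $t<T$, and $T\le2/\tau$. Therefore
$$V\le\mathbb E\Psi+2\tau\,\mathbb P(T>t_1)\le\mathbb E\Psi+2p\tau .$$
If $\hat t\ge b$, then $M_{\hat t}\le M_b\le H$. If $\hat t<b$, then (7) gives $M_{\hat t}\le M_b+\frac92\tau^2(b-a)$. In both cases,
$$L(\hat u,\mathcal S)\le M_{\hat t}\le H+4\tau^2(T-a)_+ .$$
By (5) and Lemma 4.1, the expected generalization gap of $\hat u$ is at most
$$\frac{10a+16\,\mathbb E(T-a)_+}n\le\frac{10a}n+V,$$
because either $n\tau^2\ge16$ or $T=0$. Combining these bounds with (10),
$$\mathbb EL(\hat u,\mathcal D)-L^*\le\Delta+\frac{5a}n+5\,\mathbb E\Psi+10p\tau\le21\Delta.\qquad∎$$

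*Proof of Theorem 4.4.* We use a leave-one-out form of the self-bounding argument of Srebro et al. [2010]. Put $F(\theta,\mathcal S)=H(w,a,\mathcal S)+5a/n$, and denote the test sample by $\mathcal S_0$. The output $\hat\theta$ minimizes
$$\sum_{j=1}^mF(\theta,\mathcal S_j)+\frac{m\alpha}2\|\theta\|^2 .$$
Let $\tilde\theta$ minimize the same objective with $F(\theta,\mathcal S_0)$ added. Set
$$\bar\Delta=\mathbb EF(\hat\theta,\mathcal S_0)-\mathbb EL^*(\mathcal D)+2p\tau,$$
and evaluate $\gamma$ at $(\hat\theta,\mathcal S_0)$. Applying Lemma 4.3 conditionally on $\mathbf S$ and $\mathcal D$ gives
$$\mathcal E(\mathcal A,\mu)\le21\bar\Delta,\qquad\mathbb E\gamma^2\le\min\{1,8\bar\Delta/a_0\}.$$

By Lemma B.2 and $n\tau^2\ge1$, the function $F(\cdot,\mathcal S_0)$ has a subgradient $\zeta$ at $\hat\theta$ with
$$\|\zeta\|^2=\gamma^2+\frac{(5/n-\gamma^2/2)^2}{\tau^2}\le\frac54\gamma^2+\frac{25}n .$$
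By (4) and convexity,
$$m\alpha\|\hat\theta-\tilde\theta\|^2\le F(\hat\theta,\mathcal S_0)-F(\tilde\theta,\mathcal S_0)\le\|\zeta\|\,\|\hat\theta-\tilde\theta\|.$$
The middle term is therefore at most $\|\zeta\|^2/(m\alpha)$.

Let $\theta_*=(w_*,\tau(a-a_0))$. The $m+1$ samples are exchangeable, and $\tilde\theta$ is symmetric in them. Its optimality thus gives
$$\mathbb EF(\tilde\theta,\mathcal S_0)\le\mathbb EF(\theta_*,\mathcal S_0)+\frac\alpha2\|\theta_*\|^2 .$$
Next, use $H\le M_a$ and substitute $u=w_*$ or $u=u_{\mathcal D}$ in the definition of $M_a$. This gives
$$\mathbb EH(w_*,a,\mathcal S_0)-\mathbb EL^*(\mathcal D)\le\min\{\sigma,\sigma^2/(2a)\}.$$
Together, these bounds yield
$$\bar\Delta\le\min\Big\{\sigma,\frac{\sigma^2}{2a}\Big\}+\frac{5a}n+\frac\alpha2\|\theta_*\|^2+2p\tau+\frac{25}{mn\alpha}+\frac5{4m\alpha}\min\Big\{1,\frac{8\bar\Delta}{a_0}\Big\}.$$

By (1), both $p\tau$ and $1/(mn\alpha)$ are at most $\alpha$. Also by (1), either $\alpha\ge20/(ma_0)$ or $\alpha\ge1/\sqrt m$. The last term is at most $\bar\Delta/2$ in the first case and at most $5\alpha/4$ in the second. Rearranging proves the theorem. ∎

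*Proof of the upper bounds in Theorems 3.1 and 3.2.* Put $\kappa=\min\{1,q+n^{-1/2}\}$.

Suppose first that $m\beta_1<1$, so that $p=1$ and $R_2=\kappa$. Output $u_t(0,\mathcal S)$ with $t=\min\{\sqrt n,1/(2q)\}$. This algorithm is proximal and $(0,\beta_2)$-stable. By Lemma B.1(5), its excess risk is at most $\min\{1,1/(2t)\}+2t/n\lesssim\kappa$, which proves both bounds in this case.

Now suppose that $m\beta_1\ge1$. By Lemma 4.2 and (1), the sensitivity of Algorithm 1 to a training task is at most $1/(mp)=\beta_1$. Both parameter choices below satisfy
$$a\ge\min\{1/(4q),s\sqrt n\},\qquad a_0\ge\min\{1/(4q),\sqrt{n/m}\}.$$
These inequalities imply
$$\min\Big\{\sigma,\frac{\sigma^2}a\Big\}\lesssim R_1,\qquad\alpha-12p\tau\lesssim\frac1{\sqrt m}\min\Big\{1,\frac1{\sqrt n}+\frac q{\sqrt m}\Big\}\le\min\Big\{R_1,\frac\kappa{\sqrt m}\Big\}.\tag{11}$$

*Theorem 3.1.* Use the parameters (2). If $\tau<1$, then $8T\le16/\tau\le1/(2q)$, and otherwise $T=0$. Also $2a_1=1/(2q)$. By Lemma 4.1, the sensitivity to a test example is at most $1/(nq)=\beta_2$.

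Apply Theorem 4.4 with $a=\min\{a_1,s\sqrt n\}\in[a_0,a_1]$. We have $a/n\le R_1$ and $p\tau\le32R_2$, so $\alpha\lesssim R_1+R_2$ by (11). Moreover, $\tau a\le8+23s\sqrt\Lambda$. Hence
$$\mathcal E(\mathcal A,\mu)\lesssim R_1+R_2+\alpha\Lambda s^2 .$$
To bound the last term, note that $\tau\le32\sqrt\Lambda\,\kappa$, that $p\Lambda^{3/2}\lesssim1$, and that $\Lambda\le\log(2em)\lesssim\sqrt m$. With (11), these give $\alpha\Lambda\lesssim\kappa$. Finally, $s\le2$ implies $\kappa s^2\le2R_1$. The parameters in (1) and (2) do not involve $\sigma$.

*Theorem 3.2.* Choose
$$a_0=a_1=a=\min\Big\{\frac1{4q},\ s\sqrt n+nR_3\Big\},\qquad\tau=\min\Big\{1,\ \frac2a+23\sqrt{\frac\Lambda n}\Big\}.$$
Then $T\le a$, so $\rho=0$ and $H=M_a$. The algorithm is therefore proximal, and its sensitivity to a test example is at most $2a/n\le\beta_2$. We have $a/n\le R_1+R_3$ and
$$p\tau\le23R_2+p\min\Big\{1,\frac2{nR_3}\Big\}\le23R_2+2R_3 .$$
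Theorem 4.4 and (11) give $\mathcal E(\mathcal A,\mu)\lesssim R_1+R_2+R_3$. ∎

## C Missing Proofs of Section 5

Throughout, $\beta_1=\beta_2=\bar\beta$. Since $\Lambda\le1/p$,
$$p\min\{1,q\}\le R_2\le p\min\{1,q\}+R_3,\qquad p\min\{1,q\}=\min\Big\{1,\frac1{m\bar\beta},\frac1{n\bar\beta},\frac1{mn\bar\beta^2}\Big\}.\tag{12}$$

*Proof of Corollary 5.1.* Let $\omega=\min\{m^{-1/2},n^{-1/2},(mn)^{-1/3}\}$. If $\bar\beta\le\omega$, every entry of the last minimum in (12) is at least $\omega$. Thus $\bar\beta+R_2\ge\omega$ for every $\bar\beta$. Together with $R_1\ge\sigma/\sqrt n$, this proves the lower bound.

For the upper bound, take $\bar\beta=\sigma/\sqrt n+\omega\le2$. Since $\omega\ge(mn)^{-1/2}$, we have $\bar\beta\ge s/\sqrt n$, and so $R_1\le2\bar\beta$. Since $\bar\beta\ge\omega$, (12) gives $p\min\{1,q\}\le\bar\beta$. For the same reason,
$$R_3\le\min\Big\{\frac1{m\bar\beta},\frac1{\sqrt n},\frac1{\sqrt{mn\bar\beta}}\Big\}\le\bar\beta .$$
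Hence $\mathfrak R\le\mathfrak R_{\rm prox}\lesssim\bar\beta$. ∎

*Proof of Corollary 5.2.* Both thresholds lie in $[m^{-1/2},2]$. On this interval, $p=1/(m\bar\beta)$ and $R_1\le2(mn)^{-1/2}$. There are three values to check.

- At $\bar\beta=\sqrt{n/m}$, both $R_2$ and $R_3$ are at most $p=(mn)^{-1/2}$.
- At $\bar\beta=(mn)^{-1/4}+\sqrt{\log(em)/m}$, we have $R_2\le pq+p\sqrt{\log(2em)/n}\lesssim(mn)^{-1/2}$.
- At $\bar\beta=1$, we have $R_3\le(mn)^{-1/2}$, and (12) gives $R_2\lesssim(mn)^{-1/2}$.

These prove both upper bounds.

Conversely, suppose that $R_2\le K'(mn)^{-1/2}$, where $K'$ is a universal multiple of $K$. Since $R_2\ge p/\sqrt n$, we get $p\le K'/\sqrt m$. For $m$ large in terms of $K$, it follows that $p=1/(m\bar\beta)$ and $\Lambda\ge\frac14\log(em)$.

If the minimum in $R_2$ equals one, then $\bar\beta\ge\sqrt{n/m}/K'$. Otherwise, both $pq$ and $p\sqrt{\Lambda/n}$ are at most $K'(mn)^{-1/2}$, so
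$$\bar\beta\ge\max\Big\{\frac{(mn)^{-1/4}}{\sqrt{K'}},\ \frac1{2K'}\sqrt{\frac{\log(em)}m}\Big\}.$$
In either case, $\bar\beta\ge c_K\beta^\star$.

For proximal algorithms we also have $R_3\le K'(mn)^{-1/2}$. This forces $p\le K'(mn)^{-1/2}$ or $p\le K'^2/m$. Hence $\bar\beta\ge\min\{\sqrt{n/m}/K',\,1/K'^2\}$. ∎
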